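\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\snr}{\mathsf{S}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}

\title{Sharing a Channel Without Rolling Dice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several transmitters share a real, discrete-time, additive channel with noiseless output feedback. As in Kolmogorov's model, the noise is an arbitrary sequence of bounded energy. Correct decoding and the energy constraints are required for all messages and all such sequences. For two users with individual energy constraints, the capacity region is determined at all signal to noise ratios. For $K$ users whose total signal to noise ratio is at most $\snr>1$, the sum capacity $C$ is shown to solve $\frac1K\sum_{j=1}^K e^{2jC/K}=\snr$. Two further results concern $K$ users with individual constraints. When all ratios exceed one and satisfy an explicit smallness condition, the capacity region is a box, so that sharing the channel costs no rate. When all ratios equal a fixed $\snr>1$, the sum capacity is $\frac12\ln(\snr K\ln K)+o(1)$ nats as $K\to\infty$, although the sum rate of a fixed time-invariant Schalkwijk--Kailath design stays bounded.
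\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo} descriptions of a noisy channel have been available since the nineteen-fifties. In Shannon's~\cite{shannon48}, the noise is drawn from a known distribution and rare errors are forgiven. In Kolmogorov's~\cite{KT}, the noise is any point of a ball and no error is forgiven. Lim and Franceschetti~\cite{LF} placed the two side by side for bandlimited signals of bounded energy. They computed the $\epsilon$-entropy per unit time, and enclosed the deterministic capacities between bounds that resemble Shannon's formula.

Their motivation came from networked control and from wave theory. In the first of these subjects the channel sits inside a feedback loop, and in both it is commonly shared by several transmitters. This paper studies Kolmogorov's model in that situation. Without feedback, even the capacity of a single user is an unsolved sphere packing problem. With feedback, we find exact answers for several users.

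\subsection{Feedback and cooperation}

Transmitters that hold independent messages and observe a common output can learn to act together. Gaarder and Wolf~\cite{GW} discovered that this can enlarge the capacity region. For Gaussian noise, Ozarow~\cite{ozarow} found the whole region for two users by extending the linear code of Schalkwijk and Kailath~\cite{SK}. Kramer~\cite{kramer} extended the code to any number of users, and Sula, Gastpar and Kramer~\cite{SGK} proved that it attains the sum capacity of the symmetric channel. Our first two theorems are deterministic counterparts of these two capacity theorems.

\subsection{Feedback and worst-case noise}

Shannon~\cite{shannon56} determined the zero-error feedback capacity of a single discrete memoryless channel. Much less is known for networks, and we know of no earlier determination of a zero-error region for the additive channel with energy-bounded noise.

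Two features of this channel have no Gaussian analogue. First, the noise may single out one transmitter and take whatever form makes that transmitter exhaust its energy. Our codes respond by changing, from block to block, the way in which the users divide the work. Second, a transmitter may wait until the noise has spent its own energy and then use a clean channel. A converse must therefore construct noise that never runs out.

Section~II states the results informally and compares them with the Gaussian ones. Section~III gives the model and outlines the method, and Section~IV comments on applications. Section~V contains the theorems and their proofs. The Appendix treats fixed linear codes and the relation to earlier work.

\section{Description of the results}

The receiver observes $y=x_1+\dots+x_K+z$, where $\|z\|\le\epsilon$. Under \emph{individual constraints}, $\|x_k\|^2\le E_k$ for each $k$, and we put $\snr_k=E_k/\epsilon^2$. Under a \emph{total constraint}, $\sum_k\|x_k\|^2\le E$, and we put $\snr=E/\epsilon^2$. Rates are in nats per real coordinate. We write
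\[
b_k=e^{2R_k},\qquad R_\Sigma=R_1+\dots+R_K .
\]
For one user the feedback capacity is $\frac12\ln^+\snr$, where $\ln^+=\max(\ln,0)$. This is also the $\epsilon$-entropy per degree of freedom computed in~\cite{LF}.

\subsection{Two users}

In unit Gaussian noise, with powers $P_1,P_2$, Ozarow's region is the union over $\rho\in[0,1]$ of the sets
\begin{equation}\label{eq:oz}
b_k\le1+P_k(1-\rho^2)\quad(k=1,2),\qquad b_1b_2\le1+P_1+P_2+2\rho\sqrt{P_1P_2}.
\end{equation}
In the deterministic model, with $\snr_1,\snr_2>1$, we show that the capacity region consists of the nonnegative rate pairs that satisfy
\begin{equation}\label{eq:region}
\frac{b_1-1}{t_1-1}+\frac{b_1(b_2-1)}{t_1+t_2-1}\le1,\qquad
\frac{b_2-1}{t_2-1}+\frac{b_2(b_1-1)}{t_1+t_2-1}\le1
\end{equation}
for \emph{every} $t_1,t_2>0$ with $\snr_1/t_1+\snr_2/t_2=1$. One may think of $t$ as describing how the noise divides its attack between the two energy budgets.

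When $\snr_1=\snr_2>1$, this region is a square exactly when $\sqrt{\snr_1}$ is at most the golden ratio. Each user then communicates as fast as if the other were absent. In~\eqref{eq:oz} this does not happen for any positive powers.

\subsection{Many users}

For $\theta>1$, let $C_K(\theta)$ be the unique positive solution $C$ of
\begin{equation}\label{eq:CK}
\frac1K\sum_{j=1}^K e^{2jC/K}=\theta .
\end{equation}
Under a total constraint with $\snr>1$, the sum capacity is $C_K(\snr)$, for every $K$.

Under individual constraints with all $\snr_k>1$, the capacity region is the whole box $\prod_k[0,\frac12\ln\snr_k]$ whenever
\begin{equation}\label{eq:box}
\sum_{k=1}^K\frac{\ln\snr_k}{\ln\big(\snr_k/(\snr_k-1)\big)}\le1 .
\end{equation}
This condition gives the correct threshold to first order. If every $\snr_k$ equals $1+c\ln K/K$ and $K$ is large, the region is this box for $0<c<1$ and is smaller for $c>1$.

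If instead every $\snr_k$ equals a fixed $\snr>1$, the sum capacity is $\frac12\ln(\snr K\ln K)+o(1)$ as $K\to\infty$. A single time-invariant design, in the sense of Section~\ref{sec:design}, cannot exceed $\ln(4\snr+4\sqrt{\snr})$ for any $K$.

\subsection{Summary}

Table~\ref{tab} collects the comparison. We do not determine the full region for $K\ge3$ and general energies. Nothing is claimed about achievable rates without feedback.

\begin{table}[h]
\caption{Multiple access with feedback}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ll}
\hline\hline
 & Stochastic & Deterministic\\ \hline
Noise & white Gaussian & any sequence with $\|z\|\le\epsilon$\\
Errors & vanishing probability & none\\
One user & $\frac12\ln(1+P)$ & $\frac12\ln^+\snr$\\
Two users & union of the sets~\eqref{eq:oz} & intersection of the sets~\eqref{eq:region}, for $\snr_1,\snr_2>1$\\
Sum capacity of $K$ users & known for equal powers~\cite{SGK} & $C_K(\snr)$, for a total constraint with $\snr>1$\\
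All single-user rates at once & never, for $K\ge2$ & under~\eqref{eq:box}, for $\snr_k>1$\\
\hline\hline
\end{tabular}
\end{table}

\section{The signals' space}

\subsection{Codes and capacity region}

A signal of angular bandwidth $\Omega$, observed for $T$ seconds, has about $n=\Omega T/\pi$ coordinates. As is customary for Gaussian feedback channels, we let the coordinates be sent one after another, and all our statements concern this discrete-time model. After scaling, $\epsilon=1$. The channel is
\[
y_i=\sum_{k=1}^K x_{k,i}+z_i,\qquad i=1,\dots,n,
\]
and $z\in\mathbb R^n$ is \emph{admissible} if $\|z\|\le1$. User $k$ holds a message $m_k\in\{1,\dots,M_k\}$, and $x_{k,i}$ is a Borel function of $m_k$ and $y_1,\dots,y_{i-1}$. For every tuple of messages and every admissible $z$, the energy constraints must hold and the decoder must recover all messages from $y$.

A vector $R\ge0$ is \emph{achievable} if such codes exist, with $M_k=\lceil e^{nR_k}\rceil$, for all large $n$. The \emph{capacity region} is the closure of the set of achievable vectors. The \emph{sum capacity} is the maximum of $R_\Sigma$ over it.

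\subsection{Analytic designs}\label{sec:design}

Let $\D$ be the open unit disc, and let $\ee_1,\dots,\ee_K$ be the standard basis of $\mathbb C^K$. A \emph{design} consists of a bounded holomorphic map $\Psi:\D\to\mathbb C^K$ and finite sets of \emph{nodes} $A_1,\dots,A_K\subset\D$, such that
\[
\Psi(0)=0,\qquad \Psi(a)=-\ee_k\quad(a\in A_k).
\]
Its rates are $R_k=\sum_{a\in A_k}\ln(1/|a|)$. It describes a time-invariant code of Schalkwijk--Kailath type, in which $\Psi_k$ is the transfer function from the noise to the $k$th input.

For $t\in(0,\infty)^K$ we always write $\lambda_k=1/t_k$. A design is \emph{$t$-passive} if $\sum_k\lambda_k|\Psi_k|^2\le1$ on $\D$. Let $\LL(t)$ be the set of nonnegative vectors dominated by a convex combination of rate vectors of $t$-passive designs.

The basic example is the \emph{Fourier design}, whose nodes are those of Kramer's code. Suppose that $t_1,\dots,t_N\ge\theta>1$, and let $C=C_N(\theta)$. Keep the other users silent, and for $k\le N$ put
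\begin{equation}\label{eq:fourier}
A_k=\{a_k\},\qquad a_k=e^{-C/N}e^{2\pi\mathrm{i}k/N},\qquad
\Psi_k(w)=-\frac1N\sum_{j=1}^N\Big(\frac{w}{a_k}\Big)^j .
\end{equation}
Orthogonality of characters gives $\Psi(a_k)=-\ee_k$ and
\[
\sum_k|\Psi_k(w)|^2=\frac1N\sum_{j=1}^N|w|^{2j}e^{2jC/N}\le\theta .
\]
This design is $t$-passive, and gives each of the $N$ users rate $C_N(\theta)/N$. For $N=1$ we call it the \emph{single-user design}. Its rate is $\frac12\ln\theta$.

We also use Pick's theorem for vector-valued functions~\cite{AM}. Given distinct $w_i\in\D$ and vectors $h_i\in\mathbb C^K$, a holomorphic $H:\D\to\mathbb C^K$ with $|H|\le1$ and $H(w_i)=h_i$ exists if and only if the finite matrix
\begin{equation}\label{eq:pick}
\left[\frac{1-\langle h_i,h_j\rangle}{1-w_i\bar w_j}\right]_{i,j}
\end{equation}
is positive semidefinite. Here $|\cdot|$ is the Euclidean norm.

\subsection{Technical approach}

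A $t$-passive design gives a code whose weighted input energy is at most the energy of the noise that actually occurs, up to a small constant (Lemma~\ref{lem:block}). This controls one weighted sum. To control every user separately, we let the weights follow the energy that each has spent (Lemma~\ref{lem:balance}). It then suffices to place the desired rates in $\LL(t)$ for each $t$ separately, which is an interpolation problem (Lemma~\ref{lem:add}).

For the converse, we run a given code against random noise whose scale follows the energy transmitted so far. This noise is admissible with high probability, and its scale can be described with $o(n)$ nats. What remains is a Gaussian channel with a quadratic cost (Lemma~\ref{lem:reduce}), for which we prove two kinds of outer bounds (Lemma~\ref{lem:outer}).

\section{Applications}

When disturbances are bounded but otherwise unknown, zero-error capacities determine whether a plant can be estimated or stabilized over a channel~\cite{nair,SFN}. The regions found here give the bit rates that can be guaranteed, frame by frame, to separate sensors sharing one link with output feedback. Under~\eqref{eq:box}, and for long frames, these are the rates that dedicated links would provide.

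The total constraint describes a distributed antenna array. If all $K$ antennas knew all messages, they would act as one user with signal to noise ratio $K\snr$. By~\eqref{eq:CK}, $C_K(\snr)=\frac12\ln(K\snr)+o(1)$ when $K$ is fixed and $\snr\to\infty$, so feedback recovers the full coherent gain in that limit. For fixed $\snr>1$, on the other hand, $C=C_K(\snr)$ satisfies $(e^{2C}-1)/(2C)\le\snr$, however many antennas are added.

\section{The proofs}

We begin with five lemmas. The first three construct codes, and the last two give outer bounds.

The codes of the first lemma proceed in \emph{steps} of $2d$ channel uses, and each step is regarded as a vector in $\mathbb C^d$. The input of a step depends only on the user's message and on the outputs of earlier steps. We write $\|\cdot\|_{[\ell]}$ for the norm over the first $\ell$ steps.

\begin{lemma}\label{lem:block}
Let $R\in\LL(t)$ and $\delta,\tau>0$. There is $L_0$ such that, for all $L\ge L_0$ and $d\ge1$, there is a code of $L$ steps with $\ln M_k\ge2dL(R_k-\delta)$ having the following property. Whenever $\|z\|\le1$, all messages are decoded correctly, and
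\begin{equation}\label{eq:passive}
\sum_k\lambda_k\|x_k\|_{[\ell]}^2\le\|z\|_{[\ell-1]}^2+\tau,\qquad \ell=1,\dots,L .
\end{equation}
\end{lemma}

\begin{IEEEproof}
It is enough to treat a single design. A convex combination is obtained by concatenating codes and dividing $\tau$ among them.

Identify sequences of vectors in $\mathbb C^d$ with formal power series in $w$. Put $P=1+\sum_k\Psi_k$, so that $P(0)=1$ and $P$ vanishes at every node. User $k$ represents its message by vectors $\mu_a\in\mathbb C^d$, $a\in A_k$, of norm at most $\rho\le1$, and sends
\[
x_k=f_k+\frac{\Psi_k}{P}\,y,\qquad f_k(w)=\sum_{a\in A_k}\frac{\mu_a}{w-a}.
\]
Since $\Psi_k(0)=0$, this uses only past outputs. With $f=\sum_kf_k$, the channel equation gives
\[
y=P(z+f),\qquad x_k=\Psi_kz+u_k,\qquad u_k=f_k+\Psi_kf .
\]
The interpolation conditions cancel all poles of $u_k$ and of $Pf$. These functions are therefore holomorphic on $\D$ and bounded by $c\rho$. Here and below, $c,c'$ denote constants that depend only on the design and on $t$.

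The first $\ell$ coefficients of $\Psi_kz$ depend only on the first $\ell-1$ coefficients of $z$. Passivity and Parseval's identity give
\[
\Big(\sum_k\lambda_k\|x_k\|_{[\ell]}^2\Big)^{1/2}\le\|z\|_{[\ell-1]}+c\rho .
\]
Fix $\rho$ so small that this implies~\eqref{eq:passive}.

For decoding, extend $z$ by zero after $L$ steps. Then $y=\sum_iy_iw^i$ is holomorphic on $\D$, and $\sum_i|y_i|^2\le c$. Since $y/P=z+f$,
\[
\mu_a=\Res_a\frac yP=\sum_{i\ge0}y_i\Res_a\frac{w^i}{P}.
\]
The last residue is at most $c(1+i)^r|a|^i$ in modulus, where $r$ is the order of the zero of $P$ at $a$. The observed terms $i<L$ thus determine $\mu_a$ within $c'L^r|a|^L$. Choose $\mu_a$ from a maximal $3c'L^r|a|^L$-separated subset of the ball of radius $\rho$ in $\mathbb C^d$. Decoding is then exact. By volume, this subset has at least $\big(\rho/(3c'L^r|a|^L)\big)^{2d}$ points. Multiplying over $a\in A_k$ gives the stated size for large $L$.
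\end{IEEEproof}

\begin{lemma}\label{lem:balance}
Consider individual constraints, and let $1<G_k<\snr_k$ for all $k$. If $R\in\LL(t)$ for every $t\in(0,\infty)^K$ with $\sum_kG_k/t_k=1$, then $R$ belongs to the capacity region.
\end{lemma}

\begin{IEEEproof}
Fix a small $\delta>0$. Choose $\eta>0$ with
\[
2\eta+e^\eta(1+\eta)\le\min\{2,\ \min_k\snr_k/G_k\},
\]
and put
\[
\theta=\frac{\ln(2K)}{\eta},\qquad \kappa=\frac{\eta}{2\theta},\qquad
p_*=\frac{e^{-2\theta}}{K},\qquad J_0=\Big\lceil\frac{2}{p_*\kappa}\Big\rceil .
\]
Take an integer $J\ge J_0/\delta$, and let $\tau=\min\{p_*\kappa/2,\ \eta/(2J)\}$.

\emph{Announcements.} Apply Lemma~\ref{lem:block}, with $d=1$, to the single-user design of rate $\frac12\ln G_k>0$. While the others are silent, user $k$ can send any prescribed number of bits without error. This takes a fixed number of channel uses, and energy at most $G_k(\nu+\tau')$, where $\nu$ is the noise energy during those uses and $\tau'>0$ can be prescribed. Every user sees the output, so every user learns these bits.

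\emph{The code.} There are at most $J$ blocks. The users keep public counters $q_k$, initially zero. At the start of a block they compute
\[
p_k=\frac{e^{\theta q_k}}{\sum_je^{\theta q_j}},\qquad t_k=\frac{G_k}{p_k},
\]
and send the next part of their messages with the code of Lemma~\ref{lem:block} for $R,t,\delta,\tau$.

Before each step, every user announces whether that step would bring its data energy in this block above $\kappa G_k$. If anyone says yes, the step is not sent, the block is abandoned, and its messages are tried again in the next block. After each block, completed or not, user $k$ announces its data energy in that block, divided by $G_k$ and rounded up to a multiple of $\tau$. This number $\Delta_k\le2\kappa$ is added to $q_k$.

The counters take finitely many values, so one $L$ serves for all possible $t$. The number and sizes of the announcements are then bounded independently of $d$. We choose their constants $\tau'$ to have sum at most $\eta$. The schedule is determined by past outputs, and silence pads the code to a fixed length $2dLJ+O(1)$.

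\emph{Energy.} Let $\nu$ be the noise energy on the executed data steps of a block. By~\eqref{eq:passive}, $\sum_kp_k\Delta_k\le\nu+2\tau$. The quantity $V=\theta^{-1}\ln\sum_ke^{\theta q_k}$ is initially at most $\eta$. As $\theta\Delta_k\le\eta$, its increase in one block is
\[
\frac1\theta\ln\sum_kp_ke^{\theta\Delta_k}
\le\frac1\theta\sum_kp_k(e^{\theta\Delta_k}-1)
\le e^\eta(\nu+2\tau).
\]
Let $\nu_1$ and $\nu_2$ be the total noise energies on data steps and on announcements, so that $\nu_1+\nu_2\le1$. At all times $q_k\le V\le\eta+e^\eta(\nu_1+\eta)\le2$. The total energy of user $k$ is at most
\[
G_k(q_k+\nu_2+\eta)\le G_k\big(2\eta+e^\eta(1+\eta)\big)\le\snr_k .
\]

\emph{Rate.} Since $0\le q_k\le2$, we always have $p_k\ge p_*$. In an abandoned block, apply~\eqref{eq:passive} to the refused step. Its right side involves only noise that has already occurred, and we obtain $\nu\ge p_*\kappa-\tau\ge p_*\kappa/2$. Hence at most $J_0$ blocks are abandoned, and messages of $J-J_0$ parts are always delivered. Letting $d\to\infty$ gives rates at least $(1-\delta)\max(R_k-\delta,0)$. Finally let $\delta\to0$.
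\end{IEEEproof}

\begin{lemma}\label{lem:add}
Let $1<b_1<t_1$.

(a) Let $B$ be a finite Blaschke product with simple zeros and $B(0)=e^{-R_1}$, and let $A_2,\dots,A_K\subset\D$ be finite. Suppose that $H:\D\to\mathbb C^K$ is holomorphic, $|H|\le1$, and
\[
(BH)(0)=\sqrt{\lambda_1}\,\ee_1,\qquad
(BH)(a)=\sqrt{\lambda_1}\,\ee_1+\sqrt{(1-\lambda_1)\lambda_k}\,\ee_k\quad(a\in A_k,\ k\ge2).
\]
Then there is a $t$-passive design with node sets $A_2,\dots,A_K$ in which user $1$ has rate $R_1$.

(b) For $k\ge2$ put $\tilde t_k=t_k\dfrac{t_1-b_1}{b_1(t_1-1)}$. If $(R_2,\dots,R_K)\in\LL(\tilde t)$, then $R\in\LL(t)$.
\end{lemma}

\begin{IEEEproof}
(a) The standard automorphism of the unit ball
\[
\varphi(u)=\frac{\big(\sqrt{\lambda_1}-u_1,\ \sqrt{1-\lambda_1}\,u_2,\ \dots,\ \sqrt{1-\lambda_1}\,u_K\big)}{1-\sqrt{\lambda_1}\,u_1}
\]
satisfies $1-|\varphi(u)|^2=(1-\lambda_1)(1-|u|^2)/|1-\sqrt{\lambda_1}u_1|^2$. Put $\Psi_k=-\sqrt{t_k}\,\varphi_k(BH)$, and let $A_1$ be the zero set of $B$. Passivity follows from the identity, and the interpolation conditions follow by substitution. The rate of user $1$ is $-\ln|B(0)|=R_1$.

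(b) By taking convex combinations, it is enough to extend a single $\tilde t$-passive design $\tilde\Psi$. Let $\omega$ be a finite Blaschke product vanishing at $0$ and at the nodes of $\tilde\Psi$. After multiplying it by a unimodular constant, we may assume that $-e^{-R_1}$ is not a critical value. Then
\begin{equation}\label{eq:B}
B=\frac{e^{-R_1}+\omega}{1+e^{-R_1}\omega}
\end{equation}
has simple zeros, and equals $e^{-R_1}$ at $0$ and at those nodes. Take $H_1=\sqrt{b_1\lambda_1}$ and $H_k=-\sqrt{b_1(1-\lambda_1)\lambda_k}\,\tilde\Psi_k$ for $k\ge2$. Then
\[
|H|^2\le b_1\lambda_1+b_1(1-\lambda_1)\frac{t_1-b_1}{b_1(t_1-1)}=1,
\]
and (a) applies.
\end{IEEEproof}

For the converse, let $X\in\mathbb R^K$ be a random vector, $T$ an auxiliary random variable, and $Z$ a standard Gaussian variable independent of $(X,T)$. Put
\[
W=\sum_kX_k-\alpha X_1+Z,\qquad \chi(x)=\sum_k\lambda_kx_k^2-\alpha^2x_1^2 .
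\]
We use two choices of the constant $\alpha$ and of a residual noise $N$:
\[
\text{(A)}\quad \alpha=\lambda_1<1,\quad N=Z;\qquad\qquad
\text{(B)}\quad \alpha=0,\quad N=Z-\E[Z\mid W,T].
\]
In both cases the quadratic form $\chi$ is positive definite.

\begin{lemma}\label{lem:reduce}
Let $R$ be achievable, and suppose that the energy constraints imply $\sum_k\lambda_k\|x_k\|^2\le1-2\eta$ for some $\eta>0$. In either case (A) or (B), and for every $\delta>0$, there is a pair $(X,T)$, with $X$ bounded, such that
\begin{align}
\E\chi(X)&\le\E N^2+\delta,\label{eq:r1}\\
\textstyle\sum_{k\in\mathcal U}R_k&\le I(X_{\mathcal U};W\mid X_{\mathcal U^c},T)+\delta
\qquad(\mathcal U\subseteq\{1,\dots,K\}),\label{eq:r2}\\
I(X_k;W\mid T)&\le R_k+\delta\qquad(1\le k\le K).\label{eq:r3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Take a code of length $n$. Make each encoder fall silent if its next symbol would take its own energy above $\snr_k$, or above $\snr$ under a total constraint. This changes nothing for admissible noise, and bounds the inputs for all noise. Let the messages $m$ be independent and uniform, and let $Z_1,\dots,Z_n$ be standard Gaussian variables, independent of each other and of $m$. Put $\gamma=n^{-1/2}$ and fix $\zeta>0$. In this proof $x_i=(x_{1,i},\dots,x_{K,i})$.

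\emph{Construction of the noise.} Start with $D_0=\eta$ and $N_0=0$. Once $x_i$ has been chosen, put
\begin{equation}\label{eq:bank}
D_i=D_{i-1}e^{-\gamma N_{i-1}^2}+\chi(x_i).
\end{equation}
These numbers are positive and are bounded by a constant independent of $n$.

We track $u_i=\zeta^{-1}\ln D_i$ by an integer $F_i$. Keep a reference value, initially $u_0$, and reset it to $u_i$ whenever the two differ by at least one. Let $F_i$ be the floor of the current reference value. Then $F_0$ is deterministic, and
\begin{equation}\label{eq:track}
|F_i-u_i|\le2,\qquad \sum_i|F_i-F_{i-1}|\le2\sum_i|u_i-u_{i-1}| .
\end{equation}
Define $\sigma_i>0$ by $\sigma_i^2=\gamma e^{\zeta(F_i-3)}$, so that
\begin{equation}\label{eq:sigma}
e^{-5\zeta}\gamma D_i\le\sigma_i^2\le e^{-\zeta}\gamma D_i .
\end{equation}

Put $X_i=x_i/\sigma_i$ and $T_i=(F_1,\dots,F_i,W_1,\dots,W_{i-1})$. Define $W_i$ and $N_i$ from $(X_i,T_i,Z_i)$ as above, and apply the noise
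\[
z_i=\sigma_iN_i-\alpha x_{1,i}.
\]
The output is $y_i=\sigma_i(W_i+N_i-Z_i)$. In both cases this is a function of $(W_i,T_i)$. Consequently $X_{k,i}$ is a function of $(m_k,T_i)$. Also $(x_i,\sigma_i,T_i)$ is a function of $(m,Z_1,\dots,Z_{i-1})$, so $Z_i$ is independent of $(m,T_i)$. For fixed $n$ the vector $X_i$ is bounded, by~\eqref{eq:sigma} and $\chi(x_i)\le D_i$.

\emph{The noise is admissible with probability tending to one.} We have $\E N_i^2\le1$ and $\E N_i^6\le2^6\E Z_i^6$. By a union bound, $\max_i\gamma N_i^2\le\zeta$ with probability $1-O(n^{-1/2})$. On this event,
\[
\sigma_i^2N_i^2\le e^{-\zeta}\gamma N_i^2D_i\le D_i\big(1-e^{-\gamma N_i^2}\big).
\]
Summing with~\eqref{eq:bank} gives $\sum_{i\le j}\sigma_i^2N_i^2\le\eta+\sum_{i\le j}\chi(x_i)$. Hence, for all $j$,
\begin{equation}\label{eq:noise}
\sum_{i\le j}z_i^2\le\eta+\sum_k\lambda_k\sum_{i\le j}x_{k,i}^2-2\alpha\sum_{i\le j}\sigma_ix_{1,i}N_i .
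\end{equation}
The last term is zero in case (B). In case (A) it is a martingale of variance $O(\gamma)$, so its modulus stays below $\eta$ with probability $1-O(\gamma)$.

Suppose that both events hold and that $\sum_{i<j}z_i^2\le1$. The inputs through time $j$ are then those produced by an admissible noise, so the middle term of~\eqref{eq:noise} is at most $1-2\eta$. Thus $\sum_{i\le j}z_i^2\le1$. By induction, $z$ is admissible.

\emph{Cost and side information.} Put $r_i=\ln(D_i/D_{i-1})+\gamma N_{i-1}^2$. By~\eqref{eq:bank},
\[
0\le\frac{\chi(x_i)}{D_i}=1-e^{-r_i}\le r_i,\qquad \sum_ir_i\le O(1)+\gamma\sum_iN_i^2 .
\]
Together with~\eqref{eq:sigma}, this gives
\begin{equation}\label{eq:cost}
\sum_i\E\chi(X_i)\le e^{5\zeta}\sum_i\E N_i^2+O(\sqrt n).
\end{equation}
Moreover $\zeta|u_i-u_{i-1}|\le r_i+\gamma N_{i-1}^2$, so~\eqref{eq:track} gives $\sum_i\E|F_i-F_{i-1}|=O(\sqrt n)$. Bounding entropy by cross entropy with the distribution $\frac{1-\gamma}{1+\gamma}\gamma^{|j|}$ on the integers, we get
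\begin{equation}\label{eq:side}
\sum_iH(F_i-F_{i-1})=O(\sqrt n\ln n).
\end{equation}

\emph{Information.} With probability tending to one, the messages are recovered from $(F_i,W_i)_{i\le n}$. Fano's inequality, the chain rule and~\eqref{eq:side} yield
\begin{align*}
n\sum_{k\in\mathcal U}R_k
&\le\sum_iI(m_{\mathcal U};W_i\mid m_{\mathcal U^c},T_i)+o(n)\\
&\le\sum_i\big[h(W_i\mid X_{\mathcal U^c,i},T_i)-h(Z_i)\big]+o(n)\\
&=\sum_iI(X_{\mathcal U,i};W_i\mid X_{\mathcal U^c,i},T_i)+o(n).
\end{align*}
In the other direction,
\[
\sum_iI(X_{k,i};W_i\mid T_i)\le\sum_iI(m_k;W_i\mid T_i)\le\ln M_k .
\]
Choose the index $i$ uniformly and independently, and set $X=X_i$, $Z=Z_i$, $T=(i,T_i)$. Taking $\zeta$ small and then $n$ large, these inequalities and~\eqref{eq:cost} give the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:outer}
Let $R$ belong to the capacity region, and suppose that the energy constraints imply $\sum_k\|x_k\|^2/t_k\le1$.

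(a) If $t_1>1$, then $b_1\le t_1$. If also $K=2$, the first inequality in~\eqref{eq:region} holds.

(b) For every $K$,
\begin{equation}\label{eq:dep}
e^{2R_\Sigma}-1\le\sum_kt_k\big(1-e^{-2R_k}\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By continuity, we may assume that $R$ is achievable and enlarge $t$ by a factor slightly above one. Lemma~\ref{lem:reduce} then applies.

(a) Use case (A), and put $U=(1-\lambda_1)X_1$ and $p=t_1-1$. Then $\chi(X)=U^2/p+\sum_{k\ge2}X_k^2/t_k$ has mean at most $1+\delta$. By~\eqref{eq:r2} and the Gaussian bound on entropy, $b_1e^{-2\delta}\le1+\E U^2\le1+p(1+\delta)$. Thus $b_1\le t_1$.

For $K=2$ the same bound on entropy gives
\[
\E(U+X_2)^2\ge b_1b_2e^{-2\delta}-1,\qquad
\E\Big(U-\frac p{t_2}X_2\Big)^2\ge b_1e^{-2\delta}-1 .
\]
Insert these in the identity
\[
\chi(X)=\frac{(U+X_2)^2}{p+t_2}+\Big(\frac1p-\frac1{p+t_2}\Big)\Big(U-\frac p{t_2}X_2\Big)^2,
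\]
and let $\delta\to0$. The result is the first inequality in~\eqref{eq:region}.

(b) We may assume $R_\Sigma>\delta$. Use case (B), and put $\xi=\sum_kX_k$ and $I=I(X;W\mid T)\ge R_\Sigma-\delta$. Let $\Phi$ be the standard normal distribution function, and define
\[
\phi_T(w)=\Phi^{-1}\big(\E[\Phi(w-\xi)\mid T]\big),\qquad \Gamma=\phi_T(W).
\]
Then $\Gamma$ is standard Gaussian and independent of $T$. The function $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave, since $\mathcal I''=-1/\mathcal I$. Therefore
\[
0<\phi_T'(w)=\frac{\E[\mathcal I(\Phi(w-\xi))\mid T]}{\mathcal I\big(\E[\Phi(w-\xi)\mid T]\big)}\le1 .
\]
Hence $\Theta=-\ln\phi_T'(W)$ is nonnegative. By a change of variables, $\E\Theta=h(W\mid T)-h(\Gamma)=I$.

We integrate by parts against the Gaussian density, once in $\Gamma$ and once in $Z$. This is justified because $\phi_T$ is smooth and increasing, and $|\phi_T(w)-w|\le\|\xi\|_\infty$. We obtain $\E[W\Gamma]=\E e^{\Theta}$ and $\E[Z\Gamma]=\E e^{-\Theta}$. Since $\sinh$ is convex on $[0,\infty)$, Jensen's inequality gives
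\begin{equation}\label{eq:sinh}
\E[\xi\Gamma]=2\,\E\sinh\Theta\ge2\sinh I,\qquad
\E N^2\le1-(\E[Z\Gamma])^2\le1-e^{-2I}.
\end{equation}
The bound on $\E N^2$ holds because $\E[Z\mid W,T]$ estimates $Z$ at least as well as any multiple of $\Gamma$.

Next, $I(X_k;\Gamma)\le I(X_k,T;\Gamma)=I(X_k;W\mid T)\le R_k+\delta$. Since $\Gamma$ is standard Gaussian, its mean square distance from any multiple of $X_k$ is at least $e^{-2(R_k+\delta)}$. That is,
\[
(\E[X_k\Gamma])^2\le\big(1-e^{-2(R_k+\delta)}\big)\E X_k^2 .
\]
The Cauchy--Schwarz inequality, with~\eqref{eq:r1} and~\eqref{eq:sinh}, now gives
\[
(e^{2I}-1)(1-e^{-2I})=(2\sinh I)^2
\le\big(1-e^{-2I}+\delta\big)\sum_kt_k\big(1-e^{-2(R_k+\delta)}\big).
\]
Divide by $1-e^{-2I}$, use $I\ge R_\Sigma-\delta$, and let $\delta\to0$.
\end{IEEEproof}

Under individual constraints, part (a) applies to any $t_1>\max(1,\snr_1)$ if the other $t_k$ are large enough. By symmetry,
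\begin{equation}\label{eq:single}
R_k\le\tfrac12\ln^+\snr_k\qquad(1\le k\le K).
\end{equation}
A user transmitting alone attains this bound, by the single-user design and Lemma~\ref{lem:block}.

\subsection{Main theorem for two users}

\begin{theorem}\label{thm:two}
Let $K=2$, with individual constraints. If $\snr_1,\snr_2>1$, the capacity region is the set of $R\ge0$ that satisfy~\eqref{eq:region} for all $t_1,t_2>0$ with $\snr_1/t_1+\snr_2/t_2=1$. If $\min(\snr_1,\snr_2)\le1$, it is the set of $R\ge0$ that satisfy~\eqref{eq:single}.
\end{theorem}

\begin{IEEEproof}
The second statement follows from~\eqref{eq:single} and the sentence after it. Assume $\snr_1,\snr_2>1$.

\noindent\emph{Upper bound.} Apply Lemma~\ref{lem:outer}(a) to both orderings of the users.

\noindent\emph{Lower bound.} Let $R$ satisfy~\eqref{eq:region}. Letting one $t_k$ tend to infinity shows that $R$ satisfies~\eqref{eq:single}, so we may assume $R_1,R_2>0$.

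We first create some slack. Given $\kappa\in(0,1)$, choose $\rho<1$ so close to one that $\rho u-1\ge\kappa(u-1)$ for all $u\ge\min_k\snr_k$. Replace $b_k$ by $1+\kappa(b_k-1)$, and put $G_k=\rho\snr_k>1$. The new rates satisfy~\eqref{eq:region} whenever $G_1\lambda_1+G_2\lambda_2=1$ and $\lambda_1,\lambda_2>0$. In particular, $b_k\le G_k<t_k$. Since $\kappa$ can be arbitrarily close to one, Lemma~\ref{lem:balance} reduces the theorem to showing that the new rates lie in $\LL(t)$ for every such $\lambda$.

\emph{Step 1: a family of designs.} Put
\[
\beta_k=\sqrt{b_k},\qquad s=b_1b_2,\qquad c_*=\frac{\beta_1+\beta_2}{1+\beta_1\beta_2}.
\]
Give user $2$ the single node $1/\beta_2$. Define $B$ by~\eqref{eq:B}, with
\[
\omega(w)=w\,\frac{r-w}{1-rw},\qquad 1/\beta_2\le r\le1 .
\]
For $r<1$, the two zeros of $B$ are real and have opposite signs. For $r=1$ we have $\omega(w)=w$, and $B$ has one zero. As $r$ varies, $c=B(1/\beta_2)$ takes every value in $[1/\beta_1,c_*]$.

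Lemma~\ref{lem:add}(a) asks for a function with $|H|\le1$ and
\[
H(0)=\beta_1\big(\sqrt{\lambda_1},\,0\big),\qquad
H(1/\beta_2)=c^{-1}\big(\sqrt{\lambda_1},\,\sqrt{(1-\lambda_1)\lambda_2}\big).
\]
The first diagonal entry of the Pick matrix~\eqref{eq:pick} is $1-\lambda_1b_1>0$. Its determinant, multiplied by $c^2(b_2-1)$, is
\[
Q_\lambda(c)=b_2(1-\lambda_1b_1)\big(c^2-\lambda_1-\lambda_2+\lambda_1\lambda_2\big)-(b_2-1)(c-\lambda_1\beta_1)^2 .
\]
Hence $R\in\LL(t)$ as soon as $Q_\lambda(c)\ge0$ for some $c\in[1/\beta_1,c_*]$.

\emph{Step 2: weights near an axis.} For $b_1\le t_1<s$, put
\[
c(t_1)=\frac{(b_2-1)\beta_1}{s-t_1}.
\]
This increases from $1/\beta_1$ to infinity, so it equals $c_*$ at a unique $t_1^*\in(b_1,s)$. It is the point at which the concave quadratic $Q_\lambda$ is largest, and completing the square gives
\begin{equation}\label{eq:Qmax}
Q_\lambda(c(t_1))=b_2\lambda_1(1-\lambda_1b_1)\left[\frac{t_1-b_1}{s-t_1}-\lambda_2(t_1-1)\right].
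\end{equation}
The first inequality in~\eqref{eq:region} can be rewritten as
\begin{equation}\label{eq:equiv}
(s-t_1)(t_1-1)\le t_2(t_1-b_1),
\end{equation}
which says that the bracket in~\eqref{eq:Qmax} is nonnegative. This settles the case $t_1\le t_1^*$. Exchanging the users defines $t_2^*$ and settles the case $t_2\le t_2^*$.

\emph{Step 3: the remaining weights.} The number $c_*$ solves $(s-1)c^2-2(b_2-1)\beta_1c+b_2-b_1=0$. Using this relation and comparing coefficients, we find
\[
Q_\lambda(c_*)=(1-\lambda_1)\big[(1-\lambda_1b_1)(1-\lambda_2b_2)-(1-c_*^2)\big].
\]
It therefore suffices to show that the remaining weights lie in the convex set
\[
\Lambda=\big\{\lambda\in[0,1/b_1]\times[0,1/b_2]:\ (1-\lambda_1b_1)(1-\lambda_2b_2)\ge1-c_*^2\big\}.
\]
If there are any such weights, they belong to the closed segment
\[
\big\{\lambda\ge0:\ G_1\lambda_1+G_2\lambda_2=1,\ \lambda_1\le1/t_1^*,\ \lambda_2\le1/t_2^*\big\}.
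\]
Consider its endpoint with the larger $\lambda_1$. If $\lambda_2>0$ there, then $t_1=t_1^*$. Step~2 gives $Q_\lambda(c_*)\ge0$, so the endpoint lies in $\Lambda$. If $\lambda_2=0$ there, the endpoint lies between the origin and $(1/t_1^*,0)$. Both of these points are in $\Lambda$, the second by~\eqref{eq:Qmax} with $\lambda_2=0$. So again the endpoint lies in $\Lambda$.

The definition of $\Lambda$ treats the users symmetrically, so the other endpoint lies in $\Lambda$ too. Convexity completes the proof.
\end{IEEEproof}

\begin{corollary}
Let $\snr_1=\snr_2=\snr>1$. The capacity region is the square $[0,\frac12\ln\snr]^2$ if and only if $\sqrt{\snr}\le(1+\sqrt5)/2$.
\end{corollary}

\begin{IEEEproof}
At $b_1=b_2=\snr$, condition~\eqref{eq:equiv} reads
\[
\snr^2\le1+\snr+(t_1-1)+\frac{\snr}{t_1-1}\qquad\text{for all }t_1>\snr .
\]
Letting $t_1\to\snr$ gives $(\snr-1)^2\le\snr$, that is, $\snr\le1+\sqrt{\snr}$. Conversely, the right side is always at least $(1+\sqrt{\snr})^2$.
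\end{IEEEproof}

\subsection{Main theorems for many users}

\begin{theorem}\label{thm:total}
Let $K\ge1$, with a total constraint. The sum capacity is $C_K(\snr)$ if $\snr>1$, and zero otherwise. It is attained with equal rates.
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} For $1<\theta<\snr$, apply Lemma~\ref{lem:block} to the Fourier design~\eqref{eq:fourier} with $N=K$ and all $t_k=\theta$. The total energy is at most $\theta(1+\tau)$, which is below $\snr$ for small $\tau$. Let $\delta\to0$ and $\theta\to\snr$.

\noindent\emph{Upper bound.} Take all $t_k=\snr$ in~\eqref{eq:dep}. By concavity,
\[
e^{2R_\Sigma}-1\le K\snr\big(1-e^{-2R_\Sigma/K}\big).
\]
If $R_\Sigma>0$, division by the last factor gives $\sum_{j=1}^Ke^{2jR_\Sigma/K}\le K\snr$. This forces $\snr>1$ and $R_\Sigma\le C_K(\snr)$.
\end{IEEEproof}

\begin{theorem}\label{thm:box}
Consider individual constraints with all $\snr_k>1$. If~\eqref{eq:box} holds, the capacity region is $\prod_k[0,\frac12\ln\snr_k]$. When all $\snr_k$ equal $\snr$, the region is this box if $\snr^{K-1}(\snr-1)\le1$, and is strictly smaller if $\snr^K-1>K^2(\snr-1)$.
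\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} Let $1<G_k<\snr_k$ and $b_k=G_k$. Each term in~\eqref{eq:box} increases with $\snr_k$, so~\eqref{eq:box} also holds for the $G_k$, and for every subset of them. We prove by induction on $K$ that $R\in\LL(t)$ whenever the numbers $p_k=G_k/t_k$ have sum at most one. Lemma~\ref{lem:balance} and the limit $G_k\to\snr_k$ then give the result.

For $K=1$, use the single-user design. Let $K\ge2$, so that every $p_k<1$. Suppose first that $p_k\le G_k-1$ for all $k$. Then $t_k\ge G_k/(G_k-1)$. With its single-user design, user $k$ needs the fraction $\ln G_k/\ln t_k$ of the time. These fractions sum to at most one, by~\eqref{eq:box}.

Otherwise, we may assume $p_1>G_1-1$. In Lemma~\ref{lem:add}(b) we have $\tilde t_k=t_k(1-p_1)/(G_1-p_1)$, and therefore
\[
\sum_{k\ge2}\frac{G_k}{\tilde t_k}=\frac{G_1-p_1}{1-p_1}\sum_{k\ge2}p_k\le G_1-p_1<1 .
\]
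The induction hypothesis and that lemma give $R\in\LL(t)$.

\noindent\emph{Upper bound.} The region lies in the box by~\eqref{eq:single}. For equal ratios,~\eqref{eq:box} is equivalent to $\snr^{K-1}(\snr-1)\le1$. If the corner of the box belongs to the region, then~\eqref{eq:dep} with $t_k=K\snr$ gives $\snr^K-1\le K^2(\snr-1)$.
\end{IEEEproof}

For $\snr=1+c\ln K/K$ we have $\snr^K=K^{c+o(1)}$. This gives the threshold at $c=1$ stated in Section~II.

\begin{theorem}\label{thm:many}
Fix $\snr>1$, and consider individual constraints with all $\snr_k=\snr$. As $K\to\infty$, the sum capacity is
\[
\tfrac12\ln(\snr K\ln K)+o(1).
\]
The same expression holds if the rates are required to be equal.
\end{theorem}

\begin{IEEEproof}
Put $u=2C_N(\theta)$. Comparing the sum in~\eqref{eq:CK} with an integral gives
\[
\frac{e^u-1}{u}\le\theta\le e^{u/N}\,\frac{e^u-1}{u}.
\]
Hence, as $\theta\to\infty$ and $N/\ln\theta\to\infty$,
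\begin{equation}\label{eq:asym}
2C_N(\theta)=\ln\theta+\ln\ln\theta+o(1).
\end{equation}

\noindent\emph{Lower bound.} Fix $G\in(1,\snr)$ and $\delta>0$, and put $\ell=\ln K$ and $v=\ln(GK\ell)$. Let $\sum_kG/t_k=1$. All estimates below are uniform in $t$.

Round $KG/t_k$ up to a multiple $q_k$ of $\delta$. The $q_k$ are at least $\delta$, and their average is at most $1+\delta$. Group the users by the value of $q_k$. Call a user \emph{regular} if $q_k\le\ell^3$ and its group has at least $\ell^2$ members. The number of other users is at most
\[
(1+\delta)K/\ell^3+\ell^5/\delta=O(K/\ell^3).
\]

Give each group of regular users the Fourier design with $\theta=KG/q_k$. By~\eqref{eq:asym}, its sum rate is $v_k/2$, where $v_k=v-\ln q_k+o(1)$. Give every other user the single-user design of rate $v_k/2$, where $v_k=\ln G$. All these designs are $t$-passive. Sharing time among them gives every user the rate $r$ defined by $2r\sum_k1/v_k=1$.

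For a regular user, $\ln q_k=O(\ln\ell)$, and so
\[
\frac1{v_k}=\frac1v+\frac{\ln q_k+o(1)}{v^2}\le\frac1v+\frac{q_k-1+o(1)}{v^2}.
\]
The other users contribute $O(\ell^{-3})=o(v^{-2})$ to the average of $1/v_k$. It follows that
\[
\frac1{2Kr}\le\frac1v+\frac{\delta+o(1)}{v^2},\qquad\text{and hence}\qquad 2Kr\ge v-\delta-o(1).
\]
Apply Lemma~\ref{lem:balance} for each $K$. Then let $\delta\to0$ and $G\to\snr$.

\noindent\emph{Upper bound.} The total energy is at most $K\snr$. By Theorem~\ref{thm:total}, the sum capacity is at most $C_K(K\snr)$, and~\eqref{eq:asym} applies.
\end{IEEEproof}

\appendix

\subsection{Comparison with fixed linear codes}

Suppose that the code of Lemma~\ref{lem:block} for one design is run unchanged for arbitrarily many steps. To meet the individual constraints $\|x_k\|\le g$ for all admissible noise, it must satisfy $|\Psi_k|\le g$ on $\D$. Indeed, the norms of the finite sections of multiplication by $\Psi_k$ tend to its supremum norm. The next bound, with $g=\sqrt{\snr}$, shows that such a code falls short of Theorem~\ref{thm:many} by an unbounded amount.

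\begin{proposition}
Let $g>1$. For any $K$, a design with $|\Psi_k|\le g$ for all $k$ has $R_\Sigma\le\ln\big(4g(1+g)\big)$.
\end{proposition}

\begin{IEEEproof}
Let $B_k$ be the Blaschke product with zero set $A_k$, and let $B=\prod_kB_k$, so that $|B(0)|=e^{-R_\Sigma}$. The interpolation conditions and the maximum principle give
\[
|\Psi_k|\le g\prod_{j\ne k}|B_j|,\qquad |1+\Psi_k|\le(1+g)|B_k| .
\]
In particular, $|B_k(0)|\ge1/(1+g)$.

Suppose that $0$ lies in the open set where $|B|<1/(4g(1+g))$. Its component is relatively compact in $\D$, so by the minimum modulus principle it contains a zero of some $B_k$. On a path from $0$ to that zero within the component, there is a point where $|B_k|=1/(2(1+g))$. At that point $|1+\Psi_k|\le1/2$ and $|\Psi_k|<1/2$, which is impossible.
\end{IEEEproof}

This is an elementary instance of the relation between uniform separation and the Carleson condition for Blaschke products; see~\cite{nikolski}.

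\subsection{Relationship with earlier work}

Dueck~\cite{dueck} found the zero-error feedback region for a class of discrete multiple-access channels. Zafzouf, Nair and Evans~\cite{ZNE} describe zero-error regions through nonstochastic information, and Zhang~\cite{zhang} studies discrete adversarial multiple-access channels. These last two works do not use feedback.

For a single user with feedback and norm-limited noise, the recent paper~\cite{norm} obtains the capacity $\frac12\ln(1+\snr)$ in a formulation that averages the input power over the messages. It also shows that a class of linear schemes cannot exceed $\frac12\ln^+\snr$. Our requirements apply to each message separately, and then~\eqref{eq:single} bounds all schemes.

Several ingredients of the proofs are borrowed. The view of a Schalkwijk--Kailath code as a stabilized feedback loop is due to Elia~\cite{elia}; see also~\cite{AF}. The design with $c=c_*$ in Theorem~\ref{thm:two} has the two nodes of opposite sign that underlie Ozarow's code, and the nodes in~\eqref{eq:fourier} come from~\cite{kramer}. The weights in Lemma~\ref{lem:balance} are the multiplicative weights of~\cite{FS}, used in the manner of Blackwell's approachability theorem~\cite{blackwell}.

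Subtracting a multiple of the input and adding Gaussian noise, as in case (A), is the first stage of the attack of Li et al.~\cite{LDJLS}, who treat one user without feedback. Inequalities~\eqref{eq:r2} are cut-set bounds. Their combination with~\eqref{eq:r3} is a form of the dependence balance of Hekstra and Willems~\cite{HW}, on which~\cite{SGK} also rests. The bound $\phi_T'\le1$ is a one-dimensional case of an inequality of Bakry and Ledoux~\cite{BL}, and monotone transport is used to compare entropies in~\cite{rioul}.

\end{document}
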